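\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sym}{sym}

\title{Non-Parametric Neuro-Adaptive Formation Control with Inexact Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the formation control of second-order agents that follow a leader with bounded state and input. The drifts and input matrices are unknown and locally Lipschitz, uniformly in time, and the input matrices have positive definite symmetric part. The graph is undirected and may switch, provided that the links persisting over a short window keep it connected. Verginis, Xu, and Topcu proved local convergence for a policy that combines a trained neural network with adaptive feedback, under a hypothesis that forces the network to be exact along the desired motion. We remove that hypothesis with a distributed, locally Lipschitz policy that keeps learning online. For any locally Lipschitz network and any bounded set of initial errors, sufficiently large parameters yield exact asymptotic formation with bounded inputs. The adaptive gains and all other signals also remain bounded if the dynamics along the desired motion are Lipschitz functions of locally measured signals. This is the case for all time-invariant agents following an autonomous leader with locally Lipschitz dynamics. The guarantees are global when the growth of the dynamics is known up to a constant factor. The policy is infinite-dimensional, and we show that no finite-dimensional Lipschitz policy has these properties.
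\end{abstract}

\section{Introduction}\label{sec:intro}

In leader--follower formation control, a team has to keep a prescribed shape around a leader that only some of its members observe. When the dynamics are unknown, recorded trajectories are a natural source of information. They usually come from other tasks or from slightly different hardware, so a controller trained on them needs an online correction.

Verginis, Xu, and Topcu \cite{vxt} provide such a correction by adding adaptive linear feedback to a trained neural network. Their policy is Lipschitz continuous and contains no sign or barrier functions. Their main theorem gives convergence of the formation errors and boundedness of all signals, from a restricted set of initial errors and gains. It rests on an inequality for the trained network. As we show in Section~\ref{sec:PF}, this inequality holds only if the network outputs \emph{exactly} the input that the desired motion requires, at all times. We ask whether the same conclusions can be reached by Lipschitz feedback when the network is wrong.

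\subsection{Contributions}

We design a locally Lipschitz policy for second-order agents whose input matrices have positive definite symmetric part, with a bounded leader and an undirected graph. As in \cite{vxt}, an agent receives only the physical states of its neighbors. Given any bounded set of initial errors and sufficiently large parameters, Theorem~\ref{th:main} establishes the following.
\begin{enumerate}
\item For an arbitrary locally Lipschitz network and time-varying dynamics, the errors tend to zero and the inputs are bounded. The adaptive gains may grow, at a sublinear rate.
\item If the dynamics along the desired motion are unknown Lipschitz functions of local measurements, all signals are bounded, including the gains. No Lipschitz constant, basis, or excitation condition is needed.
\item If the hypothesis of \cite{vxt} holds, all signals are bounded and the convergence is exponential.
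\end{enumerate}
The first two statements are global under a growth envelope, which can be chosen to cover polynomial growth of unknown degree. The input matrices need not be symmetric, and the graph may switch subject to an interval-connectivity condition.

The price is a controller state that contains a function. Theorem~\ref{th:limits} shows that a finite-dimensional Lipschitz policy cannot achieve the second statement. It also shows that neither the restriction on time dependence in that statement nor the growth envelope can simply be dropped.

\subsection{Related Work}

\noindent\textbf{Robust and adaptive control:}
Prescribed-performance control steers networks of unknown agents to a residual set \cite{br}. Zero asymptotic error can be obtained from funnels that shrink to zero \cite{lt}, from discontinuous feedback \cite{vd}, or from the integral of the sign of the error \cite{rise}. These methods reject unpredictable disturbances, but their sensitivity to the measured error is unbounded. The closest Lipschitz design is barrier integral control \cite{bric}. It achieves global asymptotic tracking with bounded signals for a single system, if the dynamics along the reference equal constants up to square-integrable terms. Our Assumption~\ref{ass:lip} replaces those constants by arbitrary Lipschitz functions. We do not treat the constraints and internal dynamics considered in \cite{bric}.

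\noindent\textbf{Learning-based control:}
Distributed adaptation over a finite basis gives ultimately bounded errors \cite{zl}. Boffi, Tu, and Slotine \cite{bts} obtain exact tracking for a single system with a known input matrix and an uncertainty in a known reproducing kernel Hilbert space. Calliess \cite{call} learns functions with an unknown Lipschitz constant from samples of their values, with tracking guarantees in discrete time. Here no such samples are available, since accelerations are not measured. Moreover, the input matrices are unknown functions of the state, and an agent that does not see the leader cannot measure its own tracking error.

\noindent\textbf{Output regulation:}
The non-parametric regulator of \cite{wgcb} requires a steady-state input that is polynomial in the state of a linear exosystem; see also \cite{wgb}. An infinite-dimensional internal model gives exact regulation for signals of known period \cite{apm}. Bin, Astolfi, and Marconi \cite{bam} prove that smooth finite-dimensional regulators are not robust to unstructured perturbations. Theorem~\ref{th:limits}(a) is a version of their obstruction for our setting.

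Section~\ref{sec:PF} states the problem, and Section~\ref{sec:main} presents the policy and the main theorem. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:PF}

Vectors carry the Euclidean norm, and matrices the Frobenius norm and inner product. We write $\sym G\coloneqq(G+G^\top)/2$ and $a_+\coloneqq\max\{a,0\}$.

The followers $i\in\mathcal N\coloneqq\{1,\dots,N\}$ obey
\begin{equation}\label{eq:dyn}
\dot x_{i,1}=x_{i,2},\qquad \dot x_{i,2}=f_i(x_i,t)+g_i(x_i,t)u_i ,
\end{equation}
where $x_i=(x_{i,1},x_{i,2})\in\R^{2n}$ is measured by agent $i$, $u_i\in\R^n$, and $f_i,g_i$ are unknown. The leader obeys $\dot x_{0,1}=x_{0,2}$, $\dot x_{0,2}=u_0(t)$. Its state is bounded. Its input is bounded, piecewise continuous, and unknown to all followers.

\begin{assumption}\label{ass:dyn}
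The maps $f_i,g_i$ are continuous. On every compact $\Omega\subset\R^{2n}$ they are bounded and Lipschitz in $x_i$, uniformly in $t\ge0$, and $\sym g_i\succeq g_\Omega I$ for some $g_\Omega>0$.
\end{assumption}

The uniformity in $t$ of the Lipschitz constant is not stated in \cite{vxt}; it is assumed in \cite{bric}.

The links form an undirected graph on $\mathcal N\cup\{0\}$, in which the leader ignores what it receives. The edge set $\bar{\mathcal E}(t)$ is piecewise constant and right-continuous, with finitely many switches in bounded intervals. We put $\bar{\mathcal E}(t)=\bar{\mathcal E}(0)$ for $t<0$.

\begin{assumption}\label{ass:graph}
There is an unknown $T>0$ such that, for each $t\ge0$, the links present throughout $[t-T,t]$ form a connected graph on $\mathcal N\cup\{0\}$.
\end{assumption}

This is the continuous-time form of interval connectivity \cite{klo}. The fixed graphs of \cite{vxt} satisfy it.

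The formation is given by offsets $c_i\in\R^n$, with $c_0=0$. Agent $i$ knows only the differences $c_i-c_j$ for its neighbors $j$. Its desired state is $x_i^*\coloneqq(x_{0,1}-c_i,x_{0,2})$. For a fixed $\alpha>0$, let
\begin{equation}\label{eq:err}
\delta_i\coloneqq x_{i,1}-x_{0,1}+c_i,\qquad p_i\coloneqq\dot\delta_i+\alpha\delta_i ,
\end{equation}
and $p_0\coloneqq0$. Symbols without an agent index denote vectors stacked over $\mathcal N$. The objective is $\xi\coloneqq(\delta,p)\to0$. Agent $i$ can compute $p_i-p_j$ from relative measurements of a neighbor $j$, but in general it cannot compute $p_i$.

Agent $i$ may also measure a bounded, piecewise continuous exogenous signal $w_i(t)$, such as a wind reading or a label of its current neighbor set. It has a trained network $u_{i,nn}(x,w_i)$ that depends only on what it measures. We require only that this map be locally Lipschitz; it may be zero. Along the desired motion, define
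\begin{equation}\label{eq:Gamma}
\begin{aligned}
G_i^*(t)&\coloneqq g_i(x_i^*,t),\\
F_i^*(t)&\coloneqq f_i(x_i^*,t)+G_i^*(t)u_{i,nn}(x^*,w_i)-u_0(t),
\end{aligned}
\end{equation}
and $\Gamma_i\coloneqq[F_i^*,G_i^*]\in\R^{n\times(n+1)}$. The only input that keeps agent $i$ on the desired motion is
\begin{equation}\label{eq:ustar}
u_i^*\coloneqq u_{i,nn}(x^*,w_i)-(G_i^*)^{-1}F_i^* .
\end{equation}

For a fixed graph, \cite{vxt} uses error coordinates $e=(e_1,e_2)$ that are an invertible linear function of $\xi$. Assumption~3 of \cite{vxt} requires
\begin{equation}\label{eq:old}
\sum_{i\in\mathcal N}e_{i,2}^\top(f_i+g_iu_{i,nn}-u_0)\le\kappa\|e_2\|^2
\end{equation}
for all $t$ and all small $e$. Take $e_1=0$ and $e_2=\epsilon F^*(t)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. The result is $\|F^*(t)\|^2\le0$. Thus \eqref{eq:old} implies $F^*\equiv0$, that is, $u_{i,nn}(x^*,w_i)\equiv u_i^*$.

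We need no substitute for \eqref{eq:old} to prove convergence. To bound the gains, we ask that $\Gamma_i$ be some function of local signals. Let
\[
z_i\coloneqq(x_i,\eta_i,w_i)\in\R^\nu,\qquad \dot\eta_i=A\eta_i+Bx_i,\quad \eta_i(0)=0,
\]
where $A$ is Hurwitz. Both $w_i$ and the filter state $\eta_i$ are optional. The dimension $\nu$ is common to all agents, and
\[
q\coloneqq\nu+2 .
\]
Let $\eta_i^*$ and $z_i^*$ be the bounded signals obtained by replacing $x_i$ with $x_i^*$.

\begin{assumption}\label{ass:lip}
There are unknown locally Lipschitz maps $\Phi_i$ such that $\varepsilon_i\coloneqq\Gamma_i-\Phi_i(z_i^*)$ belongs to $L^q(0,\infty)$, for all $i\in\mathcal N$.
\end{assumption}

Section~\ref{sec:ex} verifies this assumption for time-invariant agents and an autonomous leader, whatever the network.

\section{Main Results}\label{sec:main}

The policy adds two terms to the trained network: a feedforward term that is learned online, and an adaptive feedback term. Both are driven by the following error signals.

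Let $a_{ij}(t)$ be the smaller of $1$ and the time since the link $\{i,j\}$ was last absent. Thus $a_{ij}=0$ for absent links, and $a_{ij}=1$ for all links of a fixed graph. The two ends of a link obtain the same weight without exchanging messages. Define
\begin{equation}\label{eq:sigma}
\begin{gathered}
P_{ij}\coloneqq a_{ij}(p_i-p_j),\qquad r_i\coloneqq\Big(\sum_{j=0}^N\|P_{ij}\|^q\Big)^{1/q},\\
\sigma_i\coloneqq\sum_{j=0}^Na_{ij}\|P_{ij}\|^{\nu}P_{ij},\qquad s_i\coloneqq\sigma_i/r_i^{\nu},
\end{gathered}
\end{equation}
with $s_i=0$ when $r_i=0$. Note that $\|s_i\|\le Nr_i$.

The design parameters are $\gamma,\mu>0$, a saturation level $K\in[1,\infty]$, and a locally Lipschitz function $\beta$ with $\beta(x_i)\ge1+\|x_i\|$. We use the convention $1/\infty=0$.

\subsection{Online Learning}

Let $Y\coloneqq[-2,2]^\nu$. Agent $i$ stores a pair $X_i=(\vartheta_i,\ell_i)$ in the Banach space
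\[
\mathcal X\coloneqq C(Y;\R^{n\times(n+1)})\times\R ,
\]
which embeds continuously in the Hilbert space $\mathcal H\coloneqq L^2(Y;\R^{n\times(n+1)})\times\R$. The set
\[
\mathcal C\coloneqq\{(\theta,L): L\ge1,\ \text{each entry of $\theta$ is $L$-Lipschitz}\}
\]
is closed and convex in $\mathcal H$. Let $\Pi$ be the metric projection of $\mathcal H$ onto $\mathcal C$, and put $(\theta_i,L_i)\coloneqq\Pi X_i$.

The agent reads $\theta_i$ by averaging it over a ball whose radius is set by the current error:
\begin{equation}\label{eq:read}
\begin{gathered}
\Theta_i\coloneqq\int\psi(y)\,\theta_i(\zeta_i+\rho_iy)\,dy,\\
\zeta_i\coloneqq\tanh z_i,\qquad \rho_i\coloneqq r_i/(1+r_i).
\end{gathered}
\end{equation}
Here $\tanh$ acts componentwise, and $\psi(y)\coloneqq\psi_0(1-\|y\|)_+$ is normalized to have unit integral over $\R^\nu$. The ball lies in $Y$.

Next, let $\bar\Theta_i=[\bar F_i,\bar G_i]$ be the projection of $\Theta_i$ onto the closed convex set
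\[
\mathcal K\coloneqq\{[F,G]:\ \sym G\succeq(1+\|F\|/K)I\},
\]
and let $D_i\coloneqq\bar\Theta_i-\Theta_i$. The learned feedforward term $v_i$ and its regressor $\omega_i$ are
\begin{equation}\label{eq:v}
v_i\coloneqq-(\tau_i)_+\bar G_i^{-1}\bar F_i,\qquad \omega_i\coloneqq[1,v_i^\top]^\top ,
\end{equation}
where $\tau_i$ is a scalar gate. The learning signal is
\begin{equation}\label{eq:U}
\begin{aligned}
Q_i&\coloneqq s_i\omega_i^\top+\|s_i\|\|\omega_i\|\frac{D_i}{1+\|D_i\|},\\
U_i(y)&\coloneqq(1+r_i)^\nu\,\psi\Big(\frac{y-\zeta_i}{\rho_i}\Big)Q_i,
\end{aligned}
\end{equation}
with $U_i=0$ when $r_i=0$. The updates are
\begin{subequations}\label{eq:learn}
\begin{align}
\dot X_i&=(\gamma U_i,0)+\Pi X_i-X_i, & X_i(0)&=(0,1),\label{eq:X}\\
\dot\tau_i&=(1-(\tau_i)_+)\|\sigma_i\|, & \tau_i(0)&=-1 .
\end{align}
\end{subequations}
The gate is nondecreasing and stays in $[-1,1)$. Since $[0,I]\in\mathcal K$ and projections are nonexpansive, we have
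\begin{equation}\label{eq:vbound}
\|v_i\|\le\min\{K,\|\bar F_i\|\},\qquad \|\bar F_i\|\le\|\Theta_i\|+\sqrt n .
\end{equation}

\subsection{Distributed Control Policy}

With $M_i\coloneqq\|\omega_i\|^2+\|u_{i,nn}\|^2$, agent $i$ applies
\begin{subequations}\label{eq:control}
\begin{align}
u_i&=u_{i,nn}+v_i-k_i\,\beta(x_i)^3M_i\,s_i,\\
k_i&=\frac{\hat d_i}{1+|\hat d_i|r_i/K},\qquad \dot{\hat d}_i=\mu r_i^q,\quad \hat d_i(0)>0 .
\end{align}
\end{subequations}
The control input and all update laws are Lipschitz on bounded sets, as functions of the controller state and the measurements (Lemma~\ref{lem:lip} in the Appendix).

\begin{remark}
Averaging a Lipschitz function over a ball of radius $\rho_i$ creates a bias proportional to the error, which a finite gain can dominate. An update of height $O(r_i)$ on that ball has mass $O(r_i^{\nu+1})$. It must therefore be paired with an energy of degree $q=\nu+2$, and the gradient of this energy must be locally measurable. This leads to \eqref{eq:sigma}. The term with $D_i$ compensates for the projection that keeps $\bar G_i$ invertible. The gate leaves the trained network uncorrected until enough error has accumulated.

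Several ingredients are borrowed. Depositing kernels along the trajectory is as in \cite{bts}, where the kernel is fixed. Projecting an accumulated gradient is the idea of dual averaging \cite{nest}, and related mirror-descent laws appear in adaptive control \cite{bs}. The factor $\beta^3M_i$ is nonlinear damping \cite{kkk}, and the gain update follows \cite{vxt}.
\end{remark}

For the global statement, we use the following growth condition: for some unknown $\Lambda>0$ and all $i$, $x_i$, $t$,
\begin{equation}\label{eq:growth}
\|f_i\|+\|g_i\|\le\Lambda\beta(x_i),\qquad \sym g_i\succeq\frac{1}{\Lambda\beta(x_i)}I .
\end{equation}
With $\beta(x_i)=e^{\|x_i\|}$, it holds whenever $f_i$, $g_i$, and $(\sym g_i)^{-1}$ grow at most polynomially in $x_i$, uniformly in $t$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:graph} hold, and apply the policy \eqref{eq:sigma}--\eqref{eq:control} with any locally Lipschitz networks $u_{i,nn}$. For every $R>0$ there is $K^*\ge1$ such that, if $\|\xi(0)\|\le R$, $K\in[K^*,\infty]$, and $\hat d_i(0)\ge K^*$ for all $i$, then the closed loop has a unique solution on $[0,\infty)$, with the following properties.
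\begin{enumerate}
\item[(i)] The state $x$ is bounded, $\xi(t)\to0$, and $\hat d_i(t)=O(t^{2/q})$ as $t\to\infty$. If $K<\infty$, the inputs are bounded.
\item[(ii)] If Assumption~\ref{ass:lip} holds, all closed-loop signals are bounded, including $u_i$, $\hat d_i$, $L_i$, and $\|X_i\|_{\mathcal X}$. Moreover, $\int_0^\infty\|\xi\|^q\,dt<\infty$.
\item[(iii)] If $F^*\equiv0$, in particular under \eqref{eq:old}, all closed-loop signals are bounded, $v\equiv0$, and $\xi$ decays exponentially.
\end{enumerate}
If \eqref{eq:growth} also holds, there is a $K^*$ such that (i) and (ii) hold for all $K\in[K^*,\infty]$, all $\xi(0)$, and all $\hat d_i(0)>0$.
\end{theorem}

Part (iii) recovers the conclusions of \cite[Theorem~1]{vxt} on arbitrarily large sets of initial errors and adds a rate. Parts (i) and (ii) apply when \eqref{eq:old} fails. In cases (ii) and (iii), the controller state stays in a bounded set, so a single Lipschitz constant for the policy is valid for all time. The threshold $K^*$ depends on the unknown data. Under \eqref{eq:growth}, the choice $K=\infty$ needs no tuning, but we then claim bounded inputs only in cases (ii) and (iii).

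\section{Examples and Counterexamples}\label{sec:ex}

We examine the scope of Theorem~\ref{th:main} analytically, starting with a class of systems that satisfy Assumption~\ref{ass:lip} automatically.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, let $f_i$ and $g_i$ be locally Lipschitz functions of $(x_i,w_i(t))$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $u_0=f_0(x_0)$ for an unknown locally Lipschitz $f_0$.
\item[(b)] Each coordinate of $x_{0,1}$ is a constant plus at most $m\ge1$ sinusoids of unknown frequencies, and the filter passes each coordinate of $x_{i,1}$ through a chain of $2m-1$ first-order lags with unit gain and time constant.
\end{enumerate}
Then $\xi\to0$ and all closed-loop signals are bounded. If $w_i$ is absent or uniformly continuous, then also $u_i-u_i^*\to0$.
\end{corollary}

Case (a) includes periodic and chaotic leaders. The last conclusion says that the input approaches the one that an agent with a perfect model would apply.

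For the counterexamples, take $N=n=1$, $g_1=1$, and $c_1=0$, and write $x=(x_1,x_2)$ and $f$ for the follower's state and drift. A \emph{Lipschitz policy} is a system
\[
\dot\chi=\Xi(\chi,x,x_0,w),\qquad u=\pi(\chi,x,x_0,w),
\]
where $\chi$ lies in a Banach space and $\Xi,\pi$ are Lipschitz on bounded sets. Both our policy and that of \cite{vxt} are of this form. A solution is called \emph{bounded} if $(x,\chi)$ exists and is bounded on $[0,\infty)$.

\begin{theorem}\label{th:limits}
Fix a Lipschitz policy. Let $w\equiv0$ except in (c). In (b)--(d), let $x_0\equiv0$ and $x(0)=(0,1)$, and fix $\chi(0)$.
\begin{enumerate}
\item[(a)] Let $\chi\in\R^m$ and $x_{0,1}=\sin t$. For almost every polynomial $f(x_1)$ of degree at most $m$, no bounded solution satisfies $\xi\to0$.
\item[(b)] There is a bounded drift $f(t)$ with bounded derivative for which the solution is not bounded or $\xi\not\to0$.
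\item[(c)] Let $w\in\R^m$ with $m\ge2$. There are a bounded continuous $w$ and a $1$-Lipschitz $\Phi$ such that, for $f=\Phi(w(t))$, the solution is not bounded or $\xi\notin L^{q'}$ for every $q'\in[1,m)$.
\item[(d)] There is a locally Lipschitz $f(x)$ for which the solution escapes in finite time.
\end{enumerate}
\end{theorem}

By (a), Corollary~\ref{cor} requires an infinite-dimensional state. By (b), the conclusion of Theorem~\ref{th:main}(i) cannot include boundedness of all signals. In example (c), Theorem~\ref{th:main}(ii) gives $\xi\in L^{m+4}$, so the dependence of $q$ on the dimension of $w$ is optimal up to an additive constant. In particular, for $m\ge3$ the square-integrability of the errors, on which the proof in \cite{vxt} rests, cannot be guaranteed together with bounded signals. By (d), a global result needs some restriction on growth.

\section{Conclusion and Future Work}\label{sec:concl}

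Under Assumptions~\ref{ass:dyn} and~\ref{ass:graph}, locally Lipschitz distributed feedback achieves exact formation with bounded inputs, semi-globally, however inaccurate the trained network is. Under Assumption~\ref{ass:lip}, its gains remain bounded as well. Directed graphs and underactuated agents are not covered. We have not simulated the policy. Its projection $\Pi$ is an infinite-dimensional convex problem whose grid approximations grow exponentially with $\nu$, and efficient approximations remain to be studied.

\appendix

The symbols $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line.

We use the following facts about the projection $\Pi$ onto a nonempty closed convex subset of a Hilbert space \cite{bc}. It is nonexpansive. It satisfies $\langle X-\Pi X,X'-\Pi X\rangle\le0$ for every $X'$ in the set. The function $\frac12\|X-\Pi X\|^2$ is continuously differentiable, with gradient $X-\Pi X$. We also use that a real Lipschitz function on a subset of $\R^\nu$ has a Lipschitz extension to $\R^\nu$ \cite{mcs}.

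\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:lip}
The map $\Pi:\mathcal X\to\mathcal X$ is Lipschitz on bounded sets, and $\|\Pi X\|_{\mathcal X}\le C(1+\|X\|_{\mathcal X})$. The right-hand sides of \eqref{eq:learn} and \eqref{eq:control} are Lipschitz on bounded sets of controller states and measurements, uniformly in the weights $a_{ij}\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\Pi_L$ be the $L^2(Y)$ projection onto the scalar $L$-Lipschitz functions. We first show that it is nonexpansive in the supremum norm, by the truncation argument familiar from gradient-constrained problems such as \cite{aew}. Let $\theta=\Pi_L\vartheta$, $\theta'=\Pi_L\vartheta'$, $b=\|\vartheta-\vartheta'\|_\infty$, and $\phi=(\theta-\theta'-b)_+$. The functions
\[
\theta-\phi=\min\{\theta,\theta'+b\},\qquad \theta'+\phi=\max\{\theta',\theta-b\}
\]
are $L$-Lipschitz. Use them in the two projection inequalities and add. This gives
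\[
0\ge\langle\theta-\theta'-(\vartheta-\vartheta'),\phi\rangle\ge\|\phi\|_{L^2}^2 .
\]
Hence $\theta-\theta'\le b$, and by symmetry $\|\theta-\theta'\|_\infty\le b$. In particular, $\|\Pi_L\vartheta\|_\infty\le\|\vartheta\|_\infty$.

The identity $\Pi_L\vartheta=L\Pi_1(\vartheta/L)$ now gives, for $L,L'\ge1$,
\[
\|\Pi_L\vartheta-\Pi_{L'}\vartheta\|_\infty\le2|L-L'|\,\|\vartheta\|_\infty .
\]
If $(\theta,L)=\Pi(\vartheta,\ell)$, then $\theta=\Pi_L\vartheta$ entrywise, and $L$ is a $1$-Lipschitz function of $(\vartheta,\ell)\in\mathcal H$. This proves the claims about $\Pi$.

As a function of $(P_{i0},\dots,P_{iN})$, each term $\|P_{ij}\|^\nu P_{ij}/r_i^\nu$ is positively homogeneous of degree one and $C^1$ away from the origin. Its derivative is therefore bounded, so $s_i$ is Lipschitz. The average \eqref{eq:read} is Lipschitz in $\theta_i$, and $CL_i$-Lipschitz in $(\zeta_i,\rho_i)$. The matrix $G^{-1}$ is bounded and Lipschitz on $\mathcal K$. Hence $v_i$, $Q_i$, and \eqref{eq:control} are Lipschitz on bounded sets.

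It remains to treat $U_i$. Dropping the index, write
\[
U(y)=\psi_0(1+r)^\nu\,Qb/\rho,\qquad b\coloneqq(\rho-\|y-\zeta\|)_+\le\rho .
\]
On a bounded set, $\|Q\|\le C\rho$. For two arguments with $\rho,\rho'>0$,
\begin{align*}
\Big\|\frac{Qb}{\rho}-\frac{Q'b'}{\rho'}\Big\|
&\le\frac{\|Q\|}{\rho}|b-b'|+\frac{b'}{\rho'}\Big\|\frac{\rho'}{\rho}Q-Q'\Big\|\\
&\le C|b-b'|+C|\rho-\rho'|+\|Q-Q'\| .
\end{align*}
If $\rho'=0$, then $b'=0$ and the bound $C|b-b'|$ holds directly. Since $b$ is Lipschitz in $(\rho,\zeta)$ uniformly in $y$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:storage}
Fix $X^*=(\varphi,L^*)\in\mathcal C$ and define
\begin{gather*}
S_i\coloneqq\tfrac12\|X_i-X^*\|_{\mathcal H}^2-\tfrac12\|X_i-\Pi X_i\|_{\mathcal H}^2,\\
\bar\varphi_i\coloneqq\int\psi(y)\varphi(\zeta_i+\rho_iy)\,dy .
\end{gather*}
Then $S_i\ge0$ and $\|\theta_i\|_\infty+L_i\le C(1+\sqrt{S_i})$. Along \eqref{eq:X},
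\begin{equation}\label{eq:Sdot}
\dot S_i\le\gamma r_i^\nu\langle Q_i,\Theta_i-\bar\varphi_i\rangle .
\end{equation}
If $S_i$ and $r_i$ are bounded on $[0,\infty)$, so are $v_i$ and $\|X_i\|_{\mathcal X}$.
\end{lemma}

\begin{proof}
Expanding the first square gives
\[
S_i=\tfrac12\|\Pi X_i-X^*\|_{\mathcal H}^2+\langle X_i-\Pi X_i,\Pi X_i-X^*\rangle ,
\]
and the last term is nonnegative. The first two claims follow, because $\|\theta_i\|_\infty\le C(\|\theta_i\|_{L^2}+L_i)$.

The gradient of $S_i$ is $\Pi X_i-X^*$. The same nonnegative term therefore enters $\dot S_i$ with a minus sign, and $\dot S_i\le\gamma\langle\theta_i-\varphi,U_i\rangle_{L^2}$. A change of variables and the identity $(1+r_i)^\nu\rho_i^\nu=r_i^\nu$ give \eqref{eq:Sdot}.

If $S_i$ and $r_i$ are bounded, then so are $\Pi X_i$, $v_i$, and $U_i$. Equation \eqref{eq:X} then says that $\dot X_i+X_i$ is bounded in $\mathcal X$, so $X_i$ is bounded.
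\end{proof}

The next lemma deals with the unknown input matrix. The product $G^{-1}F$ is unchanged when $[F,G]$ is scaled, so we may compare the estimate with a multiple of $\Gamma_i$ that lies well inside $\mathcal K$. Choose constants $g_*>0$ and $F_*$ with $\sym G_i^*\succeq g_*I$ and $\|F_i^*\|\le F_*$ for all $i$ and $t$.

\begin{lemma}\label{lem:ce}
If $K\ge\max\{1,2F_*/g_*\}$ and $\lambda\coloneqq6/g_*$, then
\begin{equation}\label{eq:ce}
\lambda\sigma_i^\top\Gamma_i\omega_i+r_i^\nu\langle Q_i,\Theta_i-\lambda\Gamma_i\rangle\le\dot\tau_i\|\bar F_i\| .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index. If $\|[F,G]-\lambda\Gamma\|\le1$, then $\sym G\succeq5I$ and $1+\|F\|/K\le5$, so $[F,G]\in\mathcal K$. For $D\ne0$, apply the projection inequality to the point $\lambda\Gamma-D/\|D\|$ of $\mathcal K$. It gives $\langle D,\bar\Theta-\lambda\Gamma\rangle\le-\|D\|$. Hence, for every $D$,
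\[
\langle D,\Theta-\lambda\Gamma\rangle\le-\|D\|(1+\|D\|).
\]
By \eqref{eq:U}, the left side of \eqref{eq:ce} is therefore at most
\[
\sigma^\top\Theta\omega-\|\sigma\|\|\omega\|\|D\| .
\]
By \eqref{eq:v}, $\Theta\omega=(1-\tau_+)\bar F-D\omega$, and \eqref{eq:ce} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By Lemma~\ref{lem:lip}, the closed loop is a differential equation in a Banach space whose right-hand side is piecewise continuous in $t$, and bounded and Lipschitz on bounded sets of states. It has a unique maximal solution, which can end in finite time only if its norm becomes unbounded. Let $d_0\coloneqq\min_i\hat d_i(0)$. Then
\begin{equation}\label{eq:kinv}
\hat d_i\ge d_0,\qquad 1/k_i=1/\hat d_i+r_i/K .
\end{equation}

\emph{Step 1: The network energy.}
Let
\[
W(t,p)\coloneqq\frac1q\sum_{0\le j<i\le N}\|P_{ij}\|^q .
\]
Its gradient in $p_i$ is $\sigma_i$, and homogeneity gives $\sum_i\sigma_i^\top p_i=qW$. By Assumption~\ref{ass:graph}, every follower is joined to the leader by a path of links with weights at least $\min\{1,T\}$. Since $p_0=0$, we obtain
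\begin{equation}\label{eq:coercive}
\begin{gathered}
\underline c\|p\|^q\le W\le\bar c\|p\|^q,\qquad r_i\le C\|p\|,\\
c\|p\|^{q-1}\le\sum_i\|\sigma_i\|\le C\|p\|^{q-1},
\end{gathered}
\end{equation}
with positive constants that depend only on $N$, $q$, and $T$.

The weights jump only downward, and $\dot a_{ij}\le1$ between jumps. Thus $W$ jumps only downward, so upper bounds on $\dot W$ may be integrated across the switching times. Moreover, $\partial_tW\le C\|p\|^q\le C_0\sum_i\sigma_i^\top p_i$ for a constant $C_0$. Writing $\beta_i\coloneqq\beta(x_i)$, we get, almost everywhere,
\begin{equation}\label{eq:Wdot}
\dot W\le\sum_i\big(\sigma_i^\top h_i-k_i\beta_i^3M_ir_i^\nu s_i^\top g_is_i\big),
\end{equation}
where
\[
h_i\coloneqq f_i+g_i(u_{i,nn}+v_i)-u_0+\alpha\dot\delta_i+C_0p_i .
\]

\emph{Step 2: The state $x$ is bounded.}
Consider an initial time interval on which the inequalities \eqref{eq:growth} hold along the solution. The leader is bounded and $\beta_i\ge1+\|x_i\|$, so $1+\|h_i\|\le C\beta_i\sqrt{M_i}$. Completing the square in \eqref{eq:Wdot} gives
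\begin{align*}
&\dot W+\sum_i\|\sigma_i\|\\
&\quad\le\sum_ir_i^\nu\Big(C\beta_i\sqrt{M_i}\|s_i\|-\frac{k_i}{\Lambda}\beta_i^2M_i\|s_i\|^2\Big)
\le C\sum_i\frac{r_i^\nu}{k_i}.
\end{align*}
These constants do not depend on $K$ or on the initial gains. By \eqref{eq:kinv} and \eqref{eq:coercive}, the part of the last sum that contains $K$ is at most $C\|p\|^{q-1}/K$. For all sufficiently large $K$, including $K=\infty$, we conclude that
\begin{equation}\label{eq:robust}
\dot W\le-c\|p\|^{q-1}+C\iota,\qquad \iota\coloneqq\sum_i r_i^\nu/\hat d_i .
\end{equation}
Since $\iota\le C\|p\|^{q-2}/d_0$, we have $\dot W\le0$ whenever $\|p\|\ge C/d_0$. Consequently,
\begin{equation}\label{eq:Wbound}
W(t)\le\max\{W(0),Cd_0^{-q}\}.
\end{equation}

If \eqref{eq:growth} holds everywhere, this bounds $p$ for every initial condition and every $d_0>0$. The equation $\dot\delta=-\alpha\delta+p$ then bounds $\delta$, and hence $x$.

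For the semi-global statement, let $\|\xi(0)\|\le R$ and $R_1\coloneqq(\bar c/\underline c)^{1/q}R$. As long as $\|p\|\le2R_1$, we have $\|\delta\|\le\max\{R,2R_1/\alpha\}$. All $x_i$ and $x_i^*$ then lie in a compact set $\Omega$ that does not depend on $K$ or on the initial gains. By Assumption~\ref{ass:dyn}, \eqref{eq:growth} holds on $\Omega$ for some $\Lambda$. If $K$ and $d_0$ are large, \eqref{eq:Wbound} gives $W\le\bar cR^q$, and so $\|p\|\le R_1$. By continuity, $\|p\|$ never reaches $2R_1$.

In both cases, $x$ is bounded and \eqref{eq:robust} holds on the whole maximal interval. We also take $K^*\ge\max\{1,2F_*/g_*\}$, so that Lemma~\ref{lem:ce} applies.

\emph{Step 3: Proof of (i).}
The signals $\eta_i$, $r_i$, $s_i$, $\tau_i$, and $\dot{\hat d}_i$ are bounded. By \eqref{eq:vbound} and Lemma~\ref{lem:lip}, $\|\dot X_i\|_{\mathcal X}\le C(1+\|X_i\|_{\mathcal X})$. Hence the solution exists on $[0,\infty)$.

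Whether or not $\hat d_i$ is bounded, its update law gives
\begin{equation}\label{eq:iota}
\int_0^\infty\Big(\frac{r_i^\nu}{\hat d_i}\Big)^{q/\nu}dt
=\frac1\mu\int_0^\infty\frac{\dot{\hat d}_i}{\hat d_i^{\,1+2/\nu}}\,dt
\le\frac{\nu}{2\mu}d_0^{-2/\nu}.
\end{equation}
Thus $\iota\in L^{q/\nu}$. Since $p$ is bounded, \eqref{eq:robust} implies $\dot W\le-cW+C\iota$. The convolution of a decaying exponential with a function in $L^{q/\nu}$ belongs to $L^{q/\nu}$ and tends to zero. Therefore $W\in L^{q/\nu}$ and $W\to0$, and so $p\to0$ and $\delta\to0$. H\"older's inequality yields
\[
\hat d_i(t)-\hat d_i(0)\le C\int_0^tW\le Ct^{2/q}.
\]
If $K<\infty$, then $\|v_i\|\le K$ and $k_i\|s_i\|\le NK$, so $u_i$ is bounded.

\emph{Step 4: Proof of (ii).}
Choose a compact box that contains $z_i^*(t)$ for all $t$. On its image under $\tanh$, the map $\lambda\Phi_i\circ\tanh^{-1}$ is Lipschitz. Extend it entrywise to a Lipschitz map $\varphi_i$ on $Y$, and choose $L_i^*$ with $(\varphi_i,L_i^*)\in\mathcal C$. Let $S_i$ and $\bar\varphi_i$ be as in Lemma~\ref{lem:storage} for this pair. Put
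\begin{gather*}
E\coloneqq\|p\|+\|\delta\|+\|\eta-\eta^*\|+\sum_i\|\varepsilon_i\|,\\
J(t)\coloneqq\|p\|_{L^q(0,t)} .
\end{gather*}
The pair $(\delta,\eta-\eta^*)$ is the state of an exponentially stable linear system driven by $p$. Together with Assumption~\ref{ass:lip}, this gives
\begin{equation}\label{eq:E}
\|E\|_{L^q(0,t)}\le C(1+J(t)).
\end{equation}
Since $x$ is bounded, $\rho_i\le C\|p\|$, and $\|z_i-z_i^*\|\le CE$, the Lipschitz properties of $f_i$, $g_i$, $u_{i,nn}$, and $\varphi_i$ give
\begin{equation}\label{eq:bias}
\|h_i-\Gamma_i\omega_i\|\le C\|\omega_i\|E,\qquad \|\bar\varphi_i-\lambda\Gamma_i\|\le CE .
\end{equation}

Let $V\coloneqq1+\lambda W+\gamma^{-1}\sum_iS_i$. Combine \eqref{eq:Wdot}, \eqref{eq:Sdot}, \eqref{eq:bias}, and \eqref{eq:ce}, using $\|Q_i\|\le2\|s_i\|\|\omega_i\|$ and $M_i\ge\|\omega_i\|^2\ge1$. We obtain
\begin{align*}
&\dot V+\|p\|\sum_i\|\sigma_i\|-\sum_i\dot\tau_i\|\bar F_i\|\\
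&\quad\le\sum_ir_i^\nu\big(CE\|s_i\|\|\omega_i\|-ck_i\|s_i\|^2\|\omega_i\|^2\big)\\
&\quad\le CE^2\sum_i r_i^\nu/k_i\le CE^2\big(\iota+\|p\|^{q-1}\big).
\end{align*}
By \eqref{eq:vbound} and Lemma~\ref{lem:storage}, $\|\bar F_i\|\le C_1V$ for a constant $C_1$. Set $\widetilde V\coloneqq V\exp(-C_1\sum_i\tau_i)$. The exponential factor lies between two positive constants, because $|\tau_i|\le1$. Using \eqref{eq:coercive} and $\|p\|\le E$, we get
\[
\dot{\widetilde V}\le-c\|p\|^q+CE^2\iota+C\|p\|E^q .
\]

We integrate this inequality. By H\"older's inequality with exponents $q/2$ and $q/\nu$, together with \eqref{eq:iota} and \eqref{eq:E},
\[
\int_0^tE^2\iota\le C(1+J(t))^2 .
\]
By (i), $p\to0$. Splitting the integral at a time after which $\|p\|$ is small, we find for every $\epsilon>0$ a constant $C_\epsilon$ such that
\[
C\int_0^t\|p\|E^q\le C_\epsilon+\epsilon(1+J(t))^q .
\]
Therefore
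\[
\widetilde V(t)+cJ^q\le\widetilde V(0)+C_\epsilon+C(1+J)^2+\epsilon(1+J)^q .
\]
Take $\epsilon<c$. Since $q>2$, it follows that $J$ is bounded, and then that $V$ is bounded. Hence $\xi\in L^q$ and $\hat d_i\le\hat d_i(0)+CJ^q$ is bounded. Lemma~\ref{lem:storage} bounds $\theta_i$, $L_i$, $v_i$, and $X_i$. Finally, $k_i\le\hat d_i$ shows that $u_i$ is bounded.

\emph{Step 5: Proof of (iii).}
We use the set $\Omega$ of Step~2. Let $[0,t_1)$ be the maximal initial interval on which all $\tau_i$ are negative. The constants in the estimates on this interval do not depend on $t_1$, $K$, or the initial gains. There $v=0$, and $F^*\equiv0$ gives $\|h_i\|\le C(\|p\|+\|\delta\|)$. By \eqref{eq:kinv}, $k_i\ge k_0\coloneqq(1/d_0+C/K)^{-1}$. By \eqref{eq:coercive},
\[
\sum_ir_i^\nu\|s_i\|^2=\sum_{i:\,r_i>0}\frac{\|\sigma_i\|^2}{r_i^\nu}\ge c\|p\|^q .
\]
Let $Z\coloneqq W+\|\delta\|^q$. From \eqref{eq:Wdot}, $\dot\delta=-\alpha\delta+p$, and Young's inequality,
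\[
\dot Z\le-(ck_0-C)\|p\|^q-\alpha\|\delta\|^q .
\]
For large $k_0$, this gives $Z(t)\le Ce^{-ct}$ and $\int_0^{t_1}\|p\|^q\le C/k_0$. By the Cauchy--Schwarz inequality,
\[
\int_0^{t_1}\!\|\sigma_i\|\le C\Big(\int_0^{t_1}\!\|p\|^q\int_0^{t_1}\!\|p\|^{q-2}\Big)^{1/2}\le Ck_0^{-1/2}.
\]
Increase $K^*$ so that the last bound is at most $1/2$. Then $\tau_i\le-1/2$ on $[0,t_1)$, which forces $t_1=\infty$. Thus $v\equiv0$, $\xi$ decays exponentially, and $\hat d_i$ and $u_i$ are bounded.

To bound $X_i$, apply Lemma~\ref{lem:storage} with $X^*=(0,1)$. It gives $\dot S_i\le C\|\sigma_i\|(1+S_i)$. Since $\sigma_i\in L^1$, $S_i$ is bounded, and hence so is $X_i$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Both $x^*$ and $x_0$ are affine functions of $x_i^*$. Hence every term of \eqref{eq:Gamma} other than $u_0$ is a locally Lipschitz function of $(x_i^*,w_i)$. In case (a), so is $u_0$.

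In case (b), fix a coordinate and write $\partial=d/dt$. This coordinate of $x_{i,1}^*$ is annihilated by $P(\partial)$ for a monic polynomial $P$ of degree $2m+1$. It also equals $(\partial+1)^{2m-1}y$, where $y$ is the last state of the corresponding chain in $\eta_i^*$. Thus $(\partial+1)^{2m-1}P(\partial)y=0$, so $P(\partial)y$ decays exponentially. The same coordinate of $u_0$ is $\partial^2(\partial+1)^{2m-1}y$. It differs from $P(\partial)y$ by a linear combination of $y,\dots,y^{(2m)}$, and these are linear functions of $z_i^*$.

In both cases Assumption~\ref{ass:lip} holds, and Theorem~\ref{th:main}(ii) applies.

For the last claim, let $\tilde v_i$ be given by \eqref{eq:v} with $\Theta_i$ replaced by $\theta_i(\zeta_i)$. Since $L_i$ is bounded and $\rho_i\to0$, we have $v_i-\tilde v_i\to0$. All closed-loop states are bounded and have bounded derivatives, so $\tilde v_i$ is uniformly continuous by Lemma~\ref{lem:lip}. So is $\Gamma_i$. The feedback term in \eqref{eq:control} tends to zero, and hence
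\[
\dot p_i=F_i^*+G_i^*\tilde v_i+o(1).
\]
Since $p_i\to0$, the averages of $F_i^*+G_i^*\tilde v_i$ over windows of any fixed length tend to zero. By uniform continuity, this function itself tends to zero. Comparison with \eqref{eq:ustar} gives $u_i-u_i^*\to0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:limits}}

\emph{(a)} Let $O\subset\R^m$ be the open set of initial values for which the solution of $\dot\chi=\Xi(\chi,x_0,x_0,0)$ exists on $[0,2\pi]$. Fix distinct times $t_0,\dots,t_m\in[0,\pi/2]$. Let $\Upsilon:O\to\R^{m+1}$ return the values of $\pi(\chi,x_0,x_0,0)$ at these times. This map is locally Lipschitz, so $\Upsilon(O)$ has Lebesgue measure zero.

Suppose that a bounded solution satisfies $\xi\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of its time shifts by $2\pi k$ converges uniformly on $[0,2\pi]$. The limit solves the closed-loop equations with $x=x_0$, so along it $\pi=-\sin t-f(\sin t)$. Hence
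\[
\big(-\sin t_j-f(\sin t_j)\big)_{j=0}^m\in\Upsilon(O).
\]
This vector is an invertible affine function of the coefficients of $f$, which therefore lie in a null set.

\emph{(b) and (c)} Fix a bounded continuous $w$ and numbers $\varrho_k\in(0,1]$, $k\ge0$. Consider drifts of the form
\begin{equation}\label{eq:adv}
f(t)=\begin{cases}b_k\varrho_k\sin^2(\pi t),&t\in[2k,2k+1],\\0,&t\in[2k+1,2k+2],\end{cases}
\end{equation}
with $b_k\in\{0,1\}$. Choose the $b_k$ successively. If a choice causes escape by time $2k+2$, take it, and we are done. Otherwise take the choice with the larger value of $\int_{2k}^{2k+1}|x_2|$.

Suppose that the resulting solution stays in a ball. On the ball of radius larger by one, the closed-loop vector field is bounded and has a Lipschitz constant $\Lambda_0$. Hence there is $h\in(0,1]$, independent of $k$, such that both candidate solutions stay in the larger ball on $[2k,2k+h]$ and $\Lambda_0he^{\Lambda_0h}\le1/2$. On this interval, let
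\[
I(t)\coloneqq\varrho_k\int_{2k}^t\sin^2(\pi t')\,dt' .
\]
By Gronwall's inequality, the states of the two candidates differ by at most $e^{\Lambda_0h}I(t)$. Their velocities therefore differ by at least $(1-\Lambda_0he^{\Lambda_0h})I(t)\ge I(t)/2$. The chosen candidate thus satisfies
\begin{equation}\label{eq:lower}
\int_{2k}^{2k+1}|x_2|\,dt\ge c\varrho_k
\end{equation}
with $c>0$ independent of $k$. Taking $w\equiv0$ and $\varrho_k=1$ proves (b).

For (c), place cubes of side $j^{-2}$, $j\ge1$, one after another along a coordinate axis of $\R^m$. Their union is bounded. Divide the $j$th cube into $2^{jm}$ equal cells. Enumerate the balls inscribed in all the cells, with centers $y_k$ and radii $\varrho_k$. For $q'<m$,
\[
\sum_k\varrho_k^{q'}=\sum_j2^{jm}\big(j^{-2}2^{-j-1}\big)^{q'}=\infty .
\]
The open balls are disjoint, so
\[
\Phi(w)\coloneqq\sum_kb_k(\varrho_k-\|w-y_k\|)_+
\]
is $1$-Lipschitz for every choice of the $b_k$.

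Since $m\ge2$, the union of the cell boundaries is path-connected. It touches every ball, and $\Phi$ vanishes on it. On $[2k,2k+1]$, let $w$ move along a radius from a touching point of the $k$th ball to $y_k$ and back, with $\|w-y_k\|=\varrho_k\cos^2(\pi t)$. On $[2k+1,2k+2]$, let it move to the next ball within the cell boundaries. This signal does not depend on the $b_k$, and $\Phi(w(t))$ equals \eqref{eq:adv}. If the solution is bounded, \eqref{eq:lower} and Jensen's inequality give $\int_0^\infty|x_2|^{q'}=\infty$ for every $q'\in[1,m)$.

\emph{(d)} Let $\Psi(\varrho)\ge1$ be a locally Lipschitz upper bound for $\|\Xi\|+|\pi|$ on the set $\|\chi-\chi(0)\|\le1$, $\|x\|\le2\varrho$. Take $f(x)\coloneqq(1+2x_2^2)\Psi(|x_2|)$. As long as $t<1$ and $\|\chi-\chi(0)\|<1$, the velocity increases, $0\le x_1\le tx_2$, and $\dot x_2\ge2x_2^2\Psi(x_2)$. On this interval,
\[
\max\{t,\|\chi(t)-\chi(0)\|\}\le\int_0^t\Psi(x_2)\le\int_1^\infty\frac{d\varrho}{2\varrho^2}=\frac12 .
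\]
Neither restriction can therefore become active, and the solution ceases to exist no later than $t=1/2$. \hfill$\square$

\end{document}
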